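# THE WORST-CASE PRICE OF EMPIRICAL OPTIMAL VALUES IN LIPSCHITZ PROBLEMS WITH NESTED EXPECTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the empirical optimal value with the best possible estimate in stochastic programs whose integrand is a Lipschitz function of an inner expectation. The sample is independent and the decision set is arbitrary. Errors are uniform over all distributions, with a moment weight if the data are unbounded. If some estimate has error $O(N^{-\beta})$, $0<\beta\le\frac12$, then the empirical estimate has error $O((\log N/N)^{\gamma})$, where $1/\gamma=1/\beta+1/r$ and $r\in[1,2]$ is the order of smoothness in the inner expectation. This bound is attained, including the logarithm, by convex problems with one inner expectation and infinitely many decision variables. Thus a value that can be estimated at the rate $N^{-1/2}$ may have empirical exponent only $1/3$, or $2/5$ in the smooth case, but never less. For bounded problems with objective $\mathsf E g_0+f(\mathsf E h)$, the empirical estimate always keeps the exponent $\beta$ if and only if $f$ is concave. The exponent $1/3$ also occurs when one of countably many assets is selected by the mean–absolute deviation criterion.

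**Keywords:** Stochastic programming, nested expectations, empirical estimates, minimax rate, moment matching, mean–absolute deviation.

## 1. INTRODUCTION

Let $\xi$ be a random element of a Polish space $Z$, $F$ its distribution and $\mathsf E_F$ the corresponding expectation. Let $X$ be a nonempty set and $Y\subset R^m$ a closed convex set containing $0$. Given functions $h:X\times Z\to Y$ and $g:X\times Z\times Y\to R$, Borel in $z$, we study the problem:

Find
$$\varphi(F)=\inf\{\mathsf E_F\,g(x,\xi,\mathsf E_Fh(x,\xi))\mid x\in X\}.\tag{1}$$

An important special case is the separable problem:

Find
$$\varphi(F)=\inf\{\mathsf E_F\,g_0(x,\xi)+f(\mathsf E_Fh(x,\xi))\mid x\in X\}.\tag{2}$$

If $h(x,\xi)$ is the loss of a portfolio $x$, then the Markowitz criterion with risk weight $\kappa$ has the form (2), with $g_0=h+\kappa h^2$ and $f(y)=-\kappa y^2$. The risk measure of Konno and Yamazaki [8] leads to another instance of (1):

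Find
$$\varphi(F)=\inf\{\mathsf E_Fh(x,\xi)+\kappa\,\mathsf E_F|h(x,\xi)-\mathsf E_Fh(x,\xi)|\mid x\in X\}.\tag{3}$$

An unknown $F$ is usually replaced by the empirical distribution $F^N$ of an independent sample $\xi^1,\dots,\xi^N$. One then asks for the exponents $\gamma$ such that
$$P\{N^\gamma|\varphi(F^N)-\varphi(F)|>t\}\longrightarrow0\quad\text{for every }t>0.\tag{4}$$
Kaňková [7] obtained (4) for all $\gamma<\frac12$ in the Markowitz model with exponential marginal tails. She also observed that a Lipschitz dependence on $y$ lets one carry sufficient conditions for (4) over from problems linear in $F$ to (1). Further rates and limit theorems for nested functionals and risk measures are in [2], [3], [4]. Local minimax questions for linear objectives are treated in [16].

Such sufficient conditions restrict the dimension or the complexity of the problem. They do not say whether slow convergence, when it occurs, is caused by the problem or by the substitution of $F^N$. We study this question without any restriction on $X$.

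Fix a Borel function $W:Z\to[1,\infty)$; for bounded data take $W=1$. Let $\mathcal P$ consist of all distributions on $Z$, discrete ones included, with $M(F):=\mathsf E_FW^2(\xi)<\infty$. We assume that $\varphi$ is measurable on $\mathcal P$ and put
$$e_N=\sup_{F\in\mathcal P}\frac{\mathsf E_F|\varphi(F^N)-\varphi(F)|}{M(F)},\qquad R_N=\inf_{\hat\varphi}\sup_{F\in\mathcal P}\frac{\mathsf E_F|\hat\varphi(\xi^1,\dots,\xi^N)-\varphi(F)|}{M(F)}.$$
The infimum runs over all estimates, possibly randomized.

Suppose that $R_N=O(N^{-\beta})$, $0<\beta\le\frac12$. Under the Lipschitz and growth assumptions of Section 2, we prove that the worst possible order of $e_N$ is exactly $(\log N/N)^\gamma$, with the following exponents.

| Class of problems | $\gamma$ | $\gamma$ for $\beta=\frac12$ |
|---|---|---|
| (1), $g$ Lipschitz in $y$ | $\beta/(1+\beta)$ | $1/3$ |
| (1), $\nabla_yg$ Hölder of order $r-1\in(0,1]$ | $r\beta/(r+\beta)$ | $r/(2r+1)$ |
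| (2), bounded data, any fixed nonconcave $f\in C^2$ | $2\beta/(2+\beta)$ | $2/5$ |
| (3), $\kappa=1$, $X$ not necessarily convex | $\beta/(1+\beta)$ | $1/3$ |

For concave $f$ in (2), and hence for the Markowitz criterion with bounded losses, the exponent is not reduced. The extremal examples have infinitely many decision variables or assets. The constants in the upper bounds do not depend on any dimension.

The closest earlier results come from functional estimation. For entropy and other additive functionals of discrete distributions, the best estimate does with $N$ observations what the empirical one does with about $N\log N$; see [5], [6], [14], [15], and [13] for a duality theory. For Wasserstein distances and certain integral probability metrics, the empirical estimate is optimal up to logarithms [10], [12]. Polynomial gains from counting repeated observations are known for Rényi entropy of integer order [1]. These results use the particular form of the functional.

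We borrow from this literature the comparison of priors with equal moments [9], [14], [15] and the unbiased estimation of an approximating polynomial [6], [15]. To handle a general problem (1), we match moments by a mean-preserving perturbation and then iterate a dilation. The failure of concavity in $F$ determines the cost of both operations.

## 2. PROBLEM ANALYSIS

We use the following assumptions, with a constant $K\ge1$ and for all values of the arguments.

- **A.1** $|g(x,z,y)-g(x,z,y')|\le K\|y-y'\|$.
- **A.2** $\|h(x,z)\|\le KW(z)$, $\ |g(x,z,0)|\le KW(z)$, $\ |g(x,z,y)-g(x,z',y)|\le K(W(z)+W(z'))$.

The norm on $R^m$ is Euclidean. We call $\psi$ a *modulus* of the problem in each of the following cases.

- **M.1** $\psi(t)=t$, with no further assumption.
- **M.2** $\psi(t)=t^r$, $1<r\le2$, if $\nabla_yg$ exists, is bounded by $K$, and is Hölder in $y$ of order $r-1$ with constant $K$.
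- **M.3** $\psi=\psi_f$, if the problem has the form (2) with $m=1$. Here
$$\psi_f(t)=\sup\{\tfrac12f(y+d)+\tfrac12f(y-d)-f(y)\mid y\pm d\in Y,\ |d|\le t\}.$$
- **M.4** $\psi=0$, if the problem has the form (2) with $f$ concave.

For an integer $k\ge1$, a second difference with step $kd$ is a sum of $k^2$ second differences with step $d$. Hence $\psi_f(kt)\le k^2\psi_f(t)$. It follows that every modulus satisfies
$$\psi(t)\le Kt,\qquad\psi(\varrho t)\le4\varrho^2\psi(t)\qquad(0<t\le1,\ \varrho\ge1).\tag{5}$$

For a signed measure $\sigma$ we write $\|\sigma\|_W=\int W\,d|\sigma|$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the distribution or the sample size.

**Lemma 1.** Let A.1 and A.2 hold and let $\psi$ be a modulus. Then for $F,G,H\in\mathcal P$
$$|\varphi(G)|\le C\,\mathsf E_GW,\qquad|\varphi(G)-\varphi(H)|\le C\|G-H\|_W,\tag{6}$$
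$$\mathsf E_F(\varphi(F^N)-\varphi(F))_+\le CM(F)N^{-1/2}.\tag{7}$$
Moreover, for every finite mixture $H=\sum\alpha_iG_i$ in $\mathcal P$ and every $t\in(0,1]$,
$$\sum\alpha_i\varphi(G_i)\le\varphi(H)+C\psi(t)\Big(1+t^{-2}\sum\alpha_i\|G_i-H\|_W^2\Big).\tag{8}$$

*Proof.* Denote the objective in (1) by $\Phi_x(F)$. The first bound in (6) is immediate. Put $y=\mathsf E_Hh(x,\xi)$ and $\delta=\mathsf E_Gh(x,\xi)-y$, so that $\|\delta\|\le K\|G-H\|_W$. As in [7, Lemma 1],
$$|\Phi_x(G)-\Phi_x(H)|\le K\|\delta\|+|\mathsf E_Gg(x,\xi,y)-\mathsf E_Hg(x,\xi,y)|.$$
By A.2 the last term is at most $K\|G-H\|_W$, which gives (6). For $G=F^N$, $H=F$ and fixed $x$, the right-hand side has expectation at most $C(M(F)/N)^{1/2}$. Taking $x$ arbitrarily close to optimal for $F$ gives (7).

We turn to (8). Note that $s^r\le t^r(1+s^2/t^2)$ for $s\ge0$ and $1\le r\le2$. Thus case M.1 follows from (6). In case M.4, $\varphi$ is concave.

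In case M.2,
$$\Phi_x(G)\le\mathsf E_Gg(x,\xi,y)+\langle\mathsf E_G\nabla_yg(x,\xi,y),\delta\rangle+K\|\delta\|^r.$$
Replacing $\mathsf E_G\nabla_yg$ by $\mathsf E_H\nabla_yg$ costs at most $K\min(2,\|G-H\|_W)\|\delta\|\le2K^2\|G-H\|_W^r$. After this replacement the first two terms are affine in $G$, and their sum is $\Phi_x(H)$ at $G=H$. Therefore
$$\sum\alpha_i\varphi(G_i)\le\Phi_x(H)+C\sum\alpha_i\|G_i-H\|^r_W,$$
and we take the infimum over $x$.

In case M.3 put $f_1(y)=f(y)-4\psi(t)y^2/t^2$. By (5),
$$\tfrac12f_1(y+d)+\tfrac12f_1(y-d)-f_1(y)\le\psi(t)\quad\text{whenever }y\pm d\in Y.$$
We use a standard argument for approximate convexity (cf. [11]). Let $D$ be the largest excess of a given chord of $f_1$ over $f_1$. Reflecting the nearer endpoint in a maximizing point gives $D\le D/2+\psi(t)$, so $D\le2\psi(t)$. Every finitely supported law on the line is a mixture of laws with the same mean and at most two atoms. Consequently, for $\bar y=\sum\alpha_iy_i$,
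$$\sum\alpha_if(y_i)\le f(\bar y)+2\psi(t)+4\psi(t)t^{-2}\sum\alpha_i(y_i-\bar y)^2 .$$
Apply this to $y_i=\mathsf E_{G_i}h(x,\xi)$, add the linear term and take the infimum over $x$. $\square$

For $\beta\in(0,\frac12]$, the rates will be expressed through
$$\Gamma_\psi(s)=\inf_{0<t\le1}\{(s/t)^\beta+\psi(t)\}.$$
We always have $\Gamma_\psi(s)\ge s^\beta$, with equality for $\psi=0$. For $\psi(t)=t^r$, the function $\Gamma_\psi(s)$ is of order $s^{r\beta/(r+\beta)}$ as $s\to0$.

If $\beta<\frac12$ or $\psi(1)>0$, then there is $\alpha<\frac12$ such that
$$\min\{1,\Gamma_\psi(\varrho s)\}\le C\varrho^\alpha\,\Gamma_\psi(s)\qquad(s>0,\ \varrho\ge1).\tag{9}$$
For $\beta<\frac12$ take $\alpha=\beta$. If $\psi(1)>0$, take $\alpha=2\beta/(2+\beta)$ and, for given $t$, put $t'=\varrho^{\alpha/2}t$. If $t'\le1$, then by (5)
$$(\varrho s/t')^\beta+\psi(t')\le4\varrho^\alpha\{(s/t)^\beta+\psi(t)\}.$$
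If $t'>1$, then (5) gives $\psi(1)\le4\varrho^\alpha\psi(t)$. These two bounds prove (9).

## 3. SOME AUXILIARY ASSERTIONS

### 3.1. Random measures with a given mean

In this subsection A.1 and A.2 hold, $\psi$ is a modulus, and $F\in\mathcal P$ is fixed. In view of (7), the quantity to be controlled is
$$U(G)=(\varphi(F)-\varphi(G))_+ .$$

A *weight vector* is a finite vector $w=(w_0,\dots,w_J)\ge0$. We use the $\ell_1$ norm for such vectors. Put $o=(1,0,\dots,0)$ and $\bar w=w/\|w\|$, with $\bar w=o$ if $w=0$. In all cases $\|\bar w-w\|=|\,\|w\|-1|$. With $\xi^1,\xi^2,\dots$ independent with law $F$, define
$$G_w=\bar w_0F+\sum_{i=1}^J\bar w_i\delta_{\xi^i},\qquad u(w)=\mathsf E\,U(G_w)/M(F).$$
Random weights will always be independent of the $\xi^i$. Minkowski's inequality and (6) give
$$\mathsf E\|G_w-G_{w'}\|_W^2\le M(F)\|\bar w-\bar w'\|^2,\qquad|u(w)-u(w')|\le C\|\bar w-\bar w'\|.\tag{10}$$
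Since $u(o)=0$, we also have $0\le u\le C$.

**Lemma 2.** Let $w,w'$ be random weight vectors of equal length. Suppose that, given $w$, the vector $w'$ takes finitely many values and has mean $w$. Put $d^2=\mathsf E\|w'-w\|^2$ and $\sigma^2=\mathsf E(\|w'\|-1)^2$. Then for $t\in(0,1]$
$$\mathsf Eu(w)\le\mathsf Eu(w')+C\sigma+C\psi(t)\big(1+(d^2+\sigma^2)/t^2\big).$$

*Proof.* By conditioning and Jensen's inequality we may take $w$ deterministic. Put $w^*=\mathsf E\bar w'$. Then $\|w^*-w\|\le\sigma$ and $\|\bar w-w\|\le\sigma$. Hence $u(w)\le u(w^*)+C\sigma$ and $\mathsf E\|\bar w'-w^*\|^2\le(d+2\sigma)^2$.

For fixed $\xi^i$, the measure $G_{w^*}$ is the mixture of the measures $G_{w'}$. By (8) and the convexity of the positive part,
$$U(G_{w^*})\le\mathsf E_{w'}U(G_{w'})+C\psi(t)\big(1+t^{-2}\mathsf E_{w'}\|G_{w'}-G_{w^*}\|_W^2\big).$$
Average over the $\xi^i$ and use (10) and $M(F)\ge1$. $\square$

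For a finite, finitely supported measure $\nu$ on $(0,\infty)$, write $\mu_j(\nu)=\int p^j\,\nu(dp)$. We call $\nu$ a *scheme* if $\mu_1(\nu)\le1$. A scheme generates the random weight vector
$$w=(1-\mu_1(\nu),p_1,\dots,p_J),$$
where the $p_i$ are the points of a Poisson process with intensity $\nu$. The total mass $\|w\|$ has mean $1$ and variance $\mu_2(\nu)$. We put $B(\nu)=\mathsf Eu(w)$.

**Lemma 3.** Let $n,L\ge1$ be integers and $A,v>0$, with $96nA\le L$. If

1. $\nu_0,\nu_1$ are schemes that agree on $(A,\infty)$,
2. $\mu_j(\nu_0)=\mu_j(\nu_1)$ for $2\le j\le L+2$, and $\mu_2(\nu_0)\le2v$,

then
$$|B(\nu_0)-B(\nu_1)|\le2R_n+C(v+e^{-n}+n^2v2^{-L}).$$

*Proof.* Carry out the following experiment for either scheme. Given $w$, take independent Poisson variables $N_0,\dots,N_J$ with means $8nw_0,\dots,8nw_J$. List, in uniformly random order, $N_0$ new independent draws from $F$ and $N_i$ copies of each $\xi^i$. Given $w$, the $\xi^i$ and the length of the list, this is an independent sample from $G_w$. Its length is less than $n$ with probability at most
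$$P\{\|w\|<\tfrac12\}+P\{\mathrm{Poisson}(4n)<n\}\le8v+e^{-n}.$$

Let $\hat\varphi$ attain $R_n$ up to $\varepsilon$, and apply it to the first $n$ entries. Put $\hat U=(\varphi(F)-\hat\varphi)_+$, or $\hat U=0$ if the list is too short. The $\xi^i$ are independent of the weights and counts. Given these, $M(G_w)$ therefore has mean $M(F)$, and $U(G_w)$ has mean $u(w)M(F)$. Hence
$$\mathsf E|\hat U-U(G_w)|\le M(F)\{R_n+\varepsilon+C(v+e^{-n})\}.\tag{11}$$

Let $V_k$ be the number of $i\ge1$ with $N_i=k$, increased by $N_0$ when $k=1$. Given $V=(V_1,V_2,\dots)$, the law of the list does not depend on the scheme. So $\mathsf E[\hat U\mid V]/M(F)$ is the same function of $V$ for both schemes. By (11), it approximates $\mathsf E[u(w)\mid V]$ in mean, and truncating it at $\sup u$ only improves the approximation. Thus $|B(\nu_0)-B(\nu_1)|$ is at most $2R_n+C(v+e^{-n})$ plus $C$ times the total variation distance between the two laws of $V$.

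The $V_k$ are independent Poisson variables. Their means $\Lambda_k(\nu)$ satisfy
$$\sum_{k\ge1}\Lambda_k(\nu)(z^k-1)=8n(z-1)+\sum_{j\ge2}\frac{(8n)^j\mu_j(\nu)}{j!}(z-1)^j .$$
The absolute values of the coefficients of $(z-1)^j$ sum to $2^j$, and $|\mu_j(\nu_0)-\mu_j(\nu_1)|\le2vA^{j-2}$. The total variation distance is therefore at most
$$\sum_k|\Lambda_k(\nu_0)-\Lambda_k(\nu_1)|\le512\,n^2v\sum_{i>L}\frac{(16nA)^i}{i!}\le512\,n^2v\,2^{-L}.$$
In the last step we used $16nA\le L/6$ and $i!\ge(i/e)^i$. $\square$

The next lemma shows that, after a small mean-preserving perturbation, any scheme can be imitated by one without small weights. We write $T_L$ for the Chebyshev polynomial of degree $L$.

**Lemma 4.** Let $\nu$ be a scheme with $\mu_2(\nu)\le v$, where $v>0$. Let $0<\eta\le\frac12$ and let $L\ge1$ be an integer. Then there are schemes $\nu_0,\nu_1$ such that

1. assumptions 1 and 2 of Lemma 3 hold with $A=5L^2v/\eta$,
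2. $\mu_1(\nu_0)\le2\eta$,
3. the weight vectors $w$ of $\nu$ and $w'$ of $\nu_1$ can be coupled as in Lemma 2, with $d^2\le\eta^2+v$ and $\sigma^2\le2v$.

*Proof.* Put $\tau=v/\eta$ and
$$\zeta_j=\tau+2L^2\tau(1-\cos(j\pi/L))\in[\tau,A],\qquad j=0,\dots,L.$$
Let $\ell_j$ be the Lagrange polynomials of these nodes. On $[0,\tau)$, the polynomial $\ell_j$ has sign $(-1)^j$ and decreasing absolute value. Interpolation of $T_L(1-(p-\tau)/(2L^2\tau))$ gives
$$\sum_j|\ell_j(0)|=T_L\big(1+\tfrac1{2L^2}\big)\le\cosh1<2 .$$
Since $\sum_j\ell_j(0)=1$, we obtain $\sum_{j\ \mathrm{odd}}|\ell_j(0)|\le\frac12$.

We replace each weight $p$ by a random weight $\tilde p$. For $p\ge\tau$ let $\tilde p=p$. For $p<\tau$ put
$$q_j=\frac{p^2|\ell_j(0)|}{\zeta_j^2}\ \ (j\text{ odd}),\qquad q_j=0\ \ (j\text{ even}),\qquad q=\sum_jq_j,\qquad p'=\frac{p-\sum_jq_j\zeta_j}{1-q}.$$
We have $qp\le\sum q_j\zeta_j\le p^2/(2\tau)$, so $q\le\frac12$ and $0<p'\le p$. Let $\tilde p=\zeta_j$ with probability $q_j$, and $\tilde p=p'$ otherwise. Then, for every $p$,
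$$\mathsf E\tilde p=p,\qquad\mathsf E\tilde p^{\,2}\le2p^2,\qquad\mathsf E|\tilde p-p|\le p^2/\tau .$$

Make these replacements independently for the points of the Poisson process. The result is a Poisson process whose intensity $\nu_1$ satisfies $\mu_1(\nu_1)=\mu_1(\nu)$ and $\mu_2(\nu_1)\le2v$. The compound Poisson sum $\|w'-w\|$ has mean at most $v/\tau=\eta$ and variance at most $v$. This proves assertion 3.

The measure $\nu_1$ is the integral of the law of $\tilde p$ with respect to $\nu(dp)$. Define $\nu_0$ by the same integral, but for $p<\tau$ replace this law by
$$\sum_{j=0}^L\Big(q_j+(1-q)\frac{p'^2\ell_j(p')}{\zeta_j^2}\Big)\delta_{\zeta_j}.$$
This measure is nonnegative, because $p'^2|\ell_j(p')|\le p^2|\ell_j(0)|$. Interpolation is exact up to degree $L$, so the moments of orders $2,\dots,L+2$ are unchanged. Only masses in $(0,A]$ are affected. Finally, $\nu_0$ is carried by $[\tau,\infty)$, so $\mu_1(\nu_0)\le2v/\tau=2\eta\le1$. $\square$

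### 3.2. Functionals that are overestimated by the empirical measure

We now prepare the examples. Let $\beta\in(0,\frac12]$. Let $\psi$ be continuous and nondecreasing on $[0,1]$, with $0<\psi(t)\le t$ for $t>0$. Put
$$\tau_k=2^{-k},\qquad a_k=(k2^{-k})^\beta,\qquad c_k=\min\{t\mid\psi(t)=a_k\}.$$
We use only $k\ge k_0$, where $k_0\ge1$ is so large that $c_k$ exists and $c_k\le\frac12$. Note that $c_k\ge a_k$.

Let $Z\subset R$ contain unit intervals $Z_k$, not necessarily distinct. Cut $Z_k$ into $\lceil4/(\tau_kc_k)\rceil$ equal intervals $I_{ki}$. With $p_i=F(I_{ki})$, define
$$S_k(F)=\sum_i\frac{p_i^2}{p_i+\tau_k},\qquad s_k(F)=\min\{S_k(F),c_k\}.$$

**Lemma 5.**

1. There is a family $\mathcal Q_k$ of Borel functions $q:Z\to[-c_k,1]$ such that, for all $F$,
$$[-c_k,s_k(F)]\subset\{\mathsf E_Fq\mid q\in\mathcal Q_k\}\subset[-c_k,S_k(F)].$$
2. If $F$ is uniform on $Z_k$, then $s_k(F)\le c_k/4$.
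3. For every large $N$ there is $k=k(N)$ such that $a_k\ge c\,\Gamma_\psi(\log N/N)$ and $s_k(G)=c_k$ for every empirical measure $G$ of at most $N$ points of $Z_k$.

*Proof.* Let $\mathcal Q_k$ consist of the constants in $[-c_k,0]$ and the functions
$$q=\sum_i(2\alpha_i-\alpha_i^2)1_{I_{ki}}-\tau_k\sum_i\alpha_i^2,\qquad\text{where }\alpha_i\in[0,1],\quad\tau_k\sum_i\alpha_i^2\le c_k.$$
For these functions, $\mathsf E_Fq=\sum_i\{2p_i\alpha_i-(p_i+\tau_k)\alpha_i^2\}\le S_k(F)$. The choice $\alpha_i=bp_i/(p_i+\tau_k)$, $b\in[0,1]$, gives
$$\mathsf E_Fq=(2b-b^2)S_k(F),\qquad\tau_k\sum\alpha_i^2\le b^2S_k(F)\le\mathsf E_Fq.$$
So every value in $[0,s_k(F)]$ is attained. This proves assertion 1. Assertion 2 follows from $S_k(F)\le\max_ip_i/\tau_k$.

For assertion 3, take the smallest $k$ with $N\tau_kc_k\le\frac12$. Every nonzero $p_i$ of $G$ is at least $1/N$, so $S_k(G)\ge1/(1+N\tau_k)\ge c_k$. Since $c_k\ge a_k\ge\tau_k$, we have $N\le4^k$. For large $N$ we also have $k>k_0$ and $N\tau_{k-1}c_{k-1}>\frac12$. The choice $t=c_{k-1}$ now gives
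$$\Gamma_\psi(\log N/N)\le(2\tau_{k-1}\log N)^\beta+a_{k-1}\le Ca_k.\qquad\square$$

**Lemma 6.** There are estimates $\hat s_k\in[0,c_k]$, based on $N$ observations, such that for every $F$
$$\mathsf E_F\sup_k\frac{a_k}{c_k}|\hat s_k-s_k(F)|\le CN^{-\beta}.$$

*Proof.* The supremum is at most $1$, so we may assume that $N$ is large. Put $n=\lfloor N/6\rfloor$ and $l=\log n$. Except on an event of probability at most $e^{-n}$, the data supply three independent samples of $\mathrm{Poisson}(n)$ size. We may therefore work with such samples.

If $\tau_k<1/(nl)$, put $\hat s_k=0$. These indices contribute at most $\max a_k\le Cn^{-\beta}$ to the supremum.

Fix any other $k$, and write $\tau=\tau_k$, $S=S_k(F)$ and $\theta(p)=p/(p+\tau)$. The counts $N_i,N_i',N_i''$ of the three samples in the intervals $I_{ki}$ are independent $\mathrm{Poisson}(np_i)$ variables. We shall construct a function $\hat\theta$ of two independent $\mathrm{Poisson}(np)$ variables $N',N''$ such that, for $p\in[0,1]$,
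$$|\mathsf E\hat\theta-\theta(p)|\le C\varepsilon_k\theta(p),\qquad\mathsf E\hat\theta^2+np\operatorname{Var}\hat\theta\le C\kappa_k^2\theta(p).\tag{12}$$
Here
$$\varepsilon_k=\frac1{\tau nl}+\frac1{n\tau+l},\qquad\kappa_k=\begin{cases}1,&n\tau\ge l,\\ n^{1/8},&n\tau<l.\end{cases}$$

*The case $n\tau\ge l$.* Put $\hat p=N'/n$ and $\theta_0=\theta(\hat p)$. We have
$$\theta(p)-\theta_0=\frac{\tau(p-\hat p)}{(p+\tau)(\hat p+\tau)}=\frac{\tau(p-\hat p)}{(p+\tau)^2}+\frac{\tau(p-\hat p)^2}{(p+\tau)^2(\hat p+\tau)}.$$
Hence, for any $\tau>0$,
$$0\le\theta(p)-\mathsf E\theta_0\le\frac{\theta(p)}{n(p+\tau)},\qquad\mathsf E\theta_0^2\le\theta(p),\qquad np\,\mathsf E(\theta_0-\theta(p))^2\le\theta(p).\tag{13}$$
Thus $\hat\theta=\theta_0$ satisfies (12).

*The case $n\tau<l$.* Put $A=64l/n$, $L=\lfloor l/40\rfloor$ and
$$Q(p)=\theta(p)\Big(1-\frac{T_L(1-2p/A)}{T_L(1+2\tau/A)}\Big).$$
The bracket vanishes at $p=-\tau$, so $Q$ is a polynomial, $Q(p)=\sum_{j=1}^Lb_j(p/A)^j$. Since $T_L(1+s)\ge1+L^2s$ for $s\ge0$, on $[0,A]$ we have
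$$|Q|\le2,\qquad|Q-\theta|\le C\theta/(\tau nl).\tag{14}$$
Bernstein's bound for the growth of a polynomial outside an interval gives $|Q(Az)|\le2(3+\sqrt8)^L$ for complex $z$ with $|z|=1$. By Cauchy's inequality, $|b_j|\le2\cdot6^L$.

The statistic
$$\theta_1=\sum_{j=1}^Lb_j\,\frac{N'(N'-1)\cdots(N'-j+1)}{(nA)^j}$$
has mean $Q(p)$ and satisfies $\theta_1^2\le4L^236^Le^{N'/1280}1_{\{N'\ge1\}}$. We have $36^L\le n^{0.09}$ and $\min(1,np)\le(1+l)\theta(p)$. The Poisson generating function therefore gives
$$\mathsf E\theta_1^2\le4L^236^L\min(1,2np)\,e^{np/640}\le Cn^{1/10}\theta(p)\,e^{np/640}.\tag{15}$$

Let $\hat\theta=\theta_1$ if $N''\le32l$, and $\hat\theta=\theta_0$ otherwise. Put $\pi=P\{N''\le32l\}$. By Chernoff's bounds, $\pi\le e^{-np/8}$ for $p>A$, and $1-\pi\le n^{-6}$ for $p<A/4$. In particular,
$$(1+np)\,\pi\,(1+\mathsf E\theta_1^2)\le Cn^{-5}\theta(p)\qquad(p>A).\tag{16}$$

The bias of $\hat\theta$ is at most
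$$\pi|Q(p)-\theta(p)|+(1-\pi)\frac{\theta(p)}{n(p+\tau)}.$$
The first term is at most $C\varepsilon_k\theta(p)$, by (14) for $p\le A$ and by (16) for $p>A$. The second is at most $C\theta(p)/l\le C\varepsilon_k\theta(p)$, both for $p<A/4$ and for $p\ge A/4$.

Further, by (13),
$$\mathsf E\hat\theta^2+np\operatorname{Var}\hat\theta\le2\theta(p)+(1+2np)\,\pi\,(\mathsf E\theta_1^2+\theta(p)^2).$$
This is at most $Cl\,n^{1/5}\theta(p)$, by (15) for $p\le A$ and by (16) for $p>A$. So (12) holds in both cases.

*Conclusion.* Put $\hat S=(\sum_iN_i\hat\theta_i/n)_+$, where $\hat\theta_i=\hat\theta(N_i',N_i'')$, and let $\hat s_k=\min\{\hat S,c_k\}$. The summands are independent, with means $p_i\mathsf E\hat\theta_i$ and variances $p_i\mathsf E\hat\theta_i^2/n+p_i^2\operatorname{Var}\hat\theta_i$. By (12),
$$\mathsf E|\hat S-S|\le C\big(\varepsilon_kS+\kappa_k\sqrt{S/n}\big).$$
Considering $S\le2c_k$ and $S>2c_k$ separately, we see that $|\hat s_k-s_k|\le3c_k|\hat S-S|/(S+c_k)$. Since $c_k\ge a_k$,
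$$\frac{a_k}{c_k}\mathsf E|\hat s_k-s_k|\le C\big(a_k\varepsilon_k+\kappa_k\sqrt{a_k/n}\big).$$
For the indices under consideration, $a_k\le C(\tau_kl)^\beta$. Summing geometric series gives
$$\sum a_k\varepsilon_k\le Cn^{-\beta}(1+l^{2\beta-1}),\qquad\sum\kappa_k\sqrt{a_k/n}\le Cn^{-1/2}+Cn^{-3/8}(l^2/n)^{\beta/2}.$$
Both sums are $O(n^{-\beta})$, because $\beta\le\frac12$. $\square$

## 4. CONVERGENCE RATE

**Theorem 1.** Let $X$ be arbitrary and $\beta\in(0,\frac12]$. If

1. A.1 and A.2 hold, and $\psi$ is a modulus of the problem,
2. $R_n\le K_1n^{-\beta}$ for all $n\ge1$,
3. $\beta<\frac12$ or $\psi(1)>0$,

then
$$e_N\le C\,\Gamma_\psi\Big(\frac{\log N}N\Big),\qquad N\ge3,$$
where $C$ depends only on $K,K_1,\beta$ and $\psi(1)$. In particular, in case M.1 (with $r=1$) and in case M.2,
$$e_N\le C\Big(\frac{\log N}{N}\Big)^\gamma,\qquad\frac1\gamma=\frac1\beta+\frac1r.\tag{17}$$

*Proof.* Fix $F$ and put $\omega(v)=\sup\{B(\nu)\mid\mu_2(\nu)\le v\}$, so that $\omega\le C$. With $\alpha<\frac12$ from (9), fix $\lambda\ge2$ such that $(2\lambda^2)^\alpha\le\lambda/2$. We claim that for $v\ge1/N$ and $t\in(0,1]$
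$$\omega(v)\le\lambda^{-1}\omega(2\lambda^2v)+C\{(v\log N/t)^\beta+\psi(t)\}.\tag{18}$$

Put
$$\eta=\frac t{2\lambda},\qquad L=\lceil2\log_2N\rceil,\qquad n=\Big\lfloor\frac{\eta}{480Lv}\Big\rfloor.$$
If $n=0$, then $v\log N/t\ge c$ and (18) is trivial. Otherwise
$$n\le N,\qquad v\le v/t\le1/n\le Cv\log N/t,$$
and by (5) also $\psi(t)v/t^2\le K/n$.

Take a scheme $\nu$ with $\mu_2(\nu)\le v$, and let $\nu_0,\nu_1$ be given by Lemma 4. Our choice of $n$ ensures $96nA\le L$. Lemmas 2 and 3 give
$$B(\nu)\le B(\nu_1)+C\{n^{-1/2}+\psi(t)\},\qquad B(\nu_1)\le B(\nu_0)+2R_n+C/n.\tag{19}$$

Let $\nu_2$ be the image of $\nu_0$ under $p\mapsto\lambda p$. Then $\mu_1(\nu_2)\le2\lambda\eta\le1$, so $\nu_2$ is a scheme, and $\mu_2(\nu_2)\le2\lambda^2v$. If $w$ is the weight vector of $\nu_0$, then $o+\lambda(w-o)$ is that of $\nu_2$. Let $w'$ equal the latter vector with probability $1/\lambda$, and equal $o$ otherwise. Then $\mathsf E[w'\mid w]=w$ and $\mathsf Eu(w')=B(\nu_2)/\lambda$. Moreover,
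$$d^2=(\lambda-1)\mathsf E\|w-o\|^2\le\lambda(16\eta^2+2v),\qquad\sigma^2\le2\lambda v.$$
By Lemma 2,
$$B(\nu_0)\le\lambda^{-1}B(\nu_2)+C\{n^{-1/2}+\psi(t)\}.$$
Together with (19) and assumption 2, this proves (18).

Optimizing over $t$ and using $\omega\le C$, we may replace the last term of (18) by $C\min\{1,\Gamma_\psi(v\log N)\}$. Iteration from $v=1/N$ and (9) yield
$$\omega(1/N)\le C\,\Gamma_\psi\Big(\frac{\log N}N\Big)\sum_{j\ge0}\Big(\frac{(2\lambda^2)^\alpha}{\lambda}\Big)^j\le2C\,\Gamma_\psi\Big(\frac{\log N}N\Big).$$

The scheme $N\delta_{1/N}$ has $\mu_2=1/N$. It generates the empirical measure $F^J$ with $J\sim\mathrm{Poisson}(N)$, where $F^0=F$. The normalized weight vectors of $F^J$ and $F^N$, padded with zeros, are at distance at most $2|J-N|/N$. By (10),
$$\mathsf E\,U(F^N)/M(F)\le\omega(1/N)+CN^{-1/2}.$$
Adding (7) completes the proof, since $N^{-1/2}\le\Gamma_\psi(\log N/N)$. $\square$

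The next theorem gives lower bounds for a prescribed function $f$. In all the examples $W=1$.

**Theorem 2.** Let $\beta\in(0,\frac12]$.

1. If $f:R^m\to R$ is locally Lipschitz and not concave, then there is a problem (2) on $Z=[0,1)$, with bounded $g_0$ and $h$, such that $R_N\le CN^{-\beta}$ and the following holds. For $F$ uniform and all large $N$, almost surely
$$\varphi(F)-\varphi(F^N)\ge c\,(\log N/N)^{2\beta/(2+\beta)}.$$
2. Let $f:R\to R$ be convex and not affine, but affine on each of the two half-lines outside some bounded interval. Then there is a problem (2), with $Y=R$ and bounded $g_0$ and $h$, such that $R_N\le CN^{-\beta}$ and, for all large $N$,
$$e_N\ge c\,\Gamma_{\psi_f}(\log N/N).$$
This problem is convex: $X$ is an infinite-dimensional simplex, and $g_0,h$ are linear in $x$.

*Proof.* **Step 1: supporting lines.** In both cases we find a function $\psi$ as in Section 3.2, points $y_k$, a vector $d$ and affine functions $\ell_k$. The points and the coefficients of the $\ell_k$ are bounded, and $f_k(s)=f(y_k+sd)-\ell_k(s)$ satisfies
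$$f_k(0)=0,\qquad f_k\ge0\ \text{ on }[-1,1],\qquad f_k\ge a_k\ \text{ on }[-1,-c_k/4].\tag{20}$$

In case 1, $f$ violates midpoint concavity on some segment. Parametrize the segment by $s\in[-1,1]$, and subtract from $f$ its chord and a small positive multiple of $s^2$. The difference has its minimum at an interior point. After recentring at that point and rescaling, we obtain
$$f(y_0+sd)-\ell(s)\ge\varepsilon s^2\qquad(|s|\le1),$$
with equality at $s=0$, for some affine $\ell$ and some $\varepsilon\in(0,1]$. Take $y_k=y_0$, $\ell_k=\ell$ and $\psi(t)=\varepsilon t^2/16$.

In case 2, $\psi_f$ is continuous and is positive for $t>0$. Take $d=1$ and $\psi=\varepsilon\psi_f$, with $\varepsilon\le1/32$ so small that $\psi(t)\le t$. The supremum $\psi_f(c_k/8)$ is attained at a centre $y$ and a step $\delta\in(0,c_k/8]$, and these centres lie in a bounded set. Put $y_k=y+\delta$, and let $\ell_k$ be a supporting line of $s\mapsto f(y_k+s)$ at $0$. Then $f_k$ is nonnegative, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Moreover,
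$$f_k(-2\delta)\ge2\psi_f(c_k/8)\ge\psi_f(c_k)/32\ge a_k.$$
This proves (20).

For $s\in[0,c_k]$ define
$$D_k(s)=\{(y,b)\mid0\le b\le c_k,\ -c_k\le y\le\min(s,b)\},\qquad\chi_k(s)=\max_{(y,b)\in D_k(s)}\{a_kb/c_k-f_k(y-b)\}.$$
If $s'<s$ and $(y,b)\in D_k(s)$, then subtracting $(y-s')_+$ from both coordinates gives a point of $D_k(s')$ with the same difference $y-b$. Hence $\chi_k$ is Lipschitz with constant $a_k/c_k$. By (20), the expression being maximized can be positive only if $b<y+c_k/4$. Therefore
$$\chi_k(s)\le a_k/2\quad\text{for }s\le c_k/4,\qquad\text{while}\qquad\chi_k(c_k)=a_k.\tag{21}$$

**Step 2: assertion 1.** Let $Z_k=Z=[0,1)$. The decisions are the triples $x=(k,q,b)$ with $q\in\mathcal Q_k$ and $b\in[0,c_k]$. Put
$$h(x,z)=y_k+(q(z)-b)d,\qquad g_0(x,z)=-\ell_k(q(z)-b)-a_kb/c_k+a_k/2.$$
The objective equals $f_k(y-b)-a_kb/c_k+a_k/2$, where $y=\mathsf E_Fq$. By Lemma 5 and (20), a value $y>b$ can be replaced by $y=b$ without increasing it. Thus
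$$\varphi(F)=\inf_k\{a_k/2-\chi_k(s_k(F))\}.$$
Substituting the estimates of Lemma 6 gives $R_N\le CN^{-\beta}$. For $F$ uniform, Lemma 5 and (21) give $\varphi(F)\ge0$ and $\varphi(F^N)\le-a_{k(N)}/2$. Since $a_{k(N)}\ge c\,(\log N/N)^{2\beta/(2+\beta)}$, assertion 1 follows.

**Step 3: assertion 2.** Let $Z=[k_0,\infty)$, $Z_k=[k,k+1)$ and $\pi_k=F(Z_k)$. The vertices of the simplex $X$ are the triples $(k,q,b)$ and one further vertex $*$. Its points are the finite convex combinations of vertices. At $(k,q,b)$ put
$$h=y_k+q-b,\qquad g_0=-\ell_k(q-b)-a_kb/c_k+\Lambda(\tfrac34-1_{Z_k}).$$
At $*$ put $h=y_*:=\sup_ky_k$ and $g_0=0$. Extend both functions linearly.

Apart from the terms containing $\Lambda$, moving weight $\delta$ between two vertices changes the objective by at most $C_0\delta$, where $C_0$ does not depend on $\Lambda$. Choose $\Lambda=4C_0$. Then all weight on vertices with $\pi_k\le\frac12$ can be moved to $*$ without loss. Since at most one $\pi_k$ exceeds $\frac12$, it suffices to combine $*$ with the vertices of a single index $k$.

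Let these vertices have total weight $\alpha$. Let $y$ and $b$ denote the weighted averages of their values $\mathsf E_Fq$ and $b$. The objective is
$$f_k\big((1-\alpha)(y_*-y_k)+\alpha(y-b)\big)+(1-\alpha)\ell_k(y_*-y_k)-\alpha a_kb/c_k+\alpha\Lambda(\tfrac34-\pi_k).$$
Since $y_*\ge y_k$ and $f_k$ is nondecreasing on $[0,\infty)$, a value $y>b$ can again be replaced by $b$. Let $\Psi_k(\pi_k,s)$ be the minimum of this expression over $\alpha\in[0,1]$ and $(y,b)\in D_k(s)$. Then
$$\varphi(F)=\inf_k\Psi_k(\pi_k,s_k(F)).$$

The function $\Psi_k$ is $\Lambda$-Lipschitz in $\pi_k$. By the shift used in Step 1, it is $(a_k/c_k)$-Lipschitz in $s$. The relative frequencies $\hat\pi_k$ satisfy
$$\mathsf E\sup_k|\hat\pi_k-\pi_k|\le\Big(\sum_k\pi_k/N\Big)^{1/2}=N^{-1/2}.$$
Lemma 6 therefore gives $R_N\le CN^{-\beta}$.

If $\pi_k=1$, the weight of $*$ can be moved to a vertex of index $k$ without loss, and so $\varphi(F)=-\Lambda/4-\chi_k(s_k(F))$. Take $k=k(N)$ and $F$ uniform on $Z_k$. This formula applies to both $F$ and $F^N$. By Lemma 5 and (21),
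$$e_N\ge a_k/2\ge c\,\Gamma_{\psi_f}(\log N/N).\qquad\square$$

**Corollary.** Let $\beta\in(0,\frac12]$.

1. For every $r\in[1,2]$, the order in (17) is attained by a convex problem with $m=1$ and bounded $g_0,h$.
2. A locally Lipschitz function $f:R^m\to R$ is concave if and only if the following holds in every problem (2) with bounded $g_0,h$: the bound $R_N=O(N^{-\beta})$ implies $e_N=O(N^{-\gamma})$ for all $\gamma<\beta$.
3. If $f\in C^2(R^m)$ is not concave, then the worst order of $e_N$ among problems (2) with bounded $g_0,h$ and $R_N=O(N^{-\beta})$ is exactly $(\log N/N)^{2\beta/(2+\beta)}$.

*Proof.* For assertion 1, apply part 2 of Theorem 2 to $f(y)=|y|^r$ on $[-1,1]$, continued by its tangents. Here $\psi_f(t)\ge t^r$ for $t\le1$.

For assertions 2 and 3, take $Y$ to be a ball containing the values of $h$. The upper bounds follow from Theorem 1, in cases M.4 and M.2 respectively. In case M.4 we apply it with an exponent strictly between $\gamma$ and $\beta$. The lower bounds follow from part 1 of Theorem 2. $\square$

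For $f(y)=y_+$, the example in part 2 of Theorem 2 amounts to minimizing $\mathsf E_Fg_0(x,\xi)+\sigma$ subject to $\mathsf E_Fh(x,\xi)\le\sigma$ and $0\le\sigma\le1+\sup|h|$. So the loss of exponent from $\frac12$ to $\frac13$ already occurs in a linear program with a single, strictly feasible, expectation constraint.

We finish with the mean–absolute deviation criterion. If $|h|\le KW$, then (3) satisfies A.1 and A.2 with a larger constant, so Theorem 1 applies with $r=1$. This bound cannot be improved either.

**Theorem 3.** Let $\beta\in(0,\frac12]$ and $\kappa=1$. There is a problem (3), with $X$ countable and $h$ bounded, such that $R_N\le CN^{-\beta}$ and, for one fixed distribution $F$,
$$P\big\{\varphi(F)-\varphi(F^N)\ge c\,(\log N/N)^{\beta/(1+\beta)}\big\}\longrightarrow1.$$
For $\beta=\frac12$, relation (4) thus fails at $\gamma=\frac13$, although $\varphi$ can be estimated uniformly at the rate $N^{-1/2}$.

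*Proof.* Let $Z=A_1\cup A_2\cup A_3$ with $A_1=[0,1)$, $A_2=\{2\}$ and $A_3=\{3\}$. Put $\pi_i=F(A_i)$ and $\Delta=\max_i\pi_i-\frac13$, so that $-2\Delta\le\pi_i-\frac13\le\Delta$. Let $F_1$ be the conditional distribution on $A_1$, chosen arbitrarily if $\pi_1=0$. We use Section 3.2 on $A_1$, with $Z_k=A_1$ and $\psi(t)=t$. Then $c_k=a_k$.

The first three assets have losses $-600(1_{A_i}+\frac19)$, $i=1,2,3$. The best of their objective values is
$$\Psi_0(\pi)=600\min_i(\pi_i-2\pi_i^2-\tfrac19)\le-200\Delta .$$

The other assets are indexed by $k\ge k_0$ and by $q$ in a countable, uniformly dense subset of $\mathcal Q_k$. Passing to such a subset does not change any infimum. Their losses are
$$\zeta-\tfrac83-\tfrac{c_k}{36},\qquad\text{where }\zeta=(-4+\tfrac{c_k}2-q)1_{A_1}+4\cdot1_{A_3}.$$
Put $y=\mathsf E_F\zeta=4(\pi_3-\pi_1)+\pi_1(c_k/2-\mathsf E_{F_1}q)$. If $\Delta\le\frac1{24}$, then $|y|\le1$, while $\zeta\le-3$ on $A_1$. Since $\mathsf E_F|\zeta-y|=2\mathsf E_F(\zeta-y)_+$, the objective then equals
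$$8\pi_3-\tfrac83-\tfrac{c_k}{36}+(1-2\pi_3)\,y_++(1-2\pi_1)(-y)_+,\tag{22}$$
and both coefficients $1-2\pi_3$ and $1-2\pi_1$ are positive. For $s\in[0,c_k]$ define
$$\Psi_k(\pi,s)=8\pi_3-\tfrac83-\tfrac{c_k}{36}+(1-2\pi_3)_+\big(4(\pi_3-\pi_1)+\pi_1(\tfrac{c_k}2-s)\big)_+ .$$

Suppose that $\Delta\le c_k/100$. Then $|4(\pi_3-\pi_1)/\pi_1|\le40\Delta\le0.4c_k$, so $y$ vanishes at a value of $\mathsf E_{F_1}q$ in $[0,c_k]$. By Lemma 5, the infimum of (22) over $q$ is $\Psi_k(\pi,s_k(F_1))$.

Suppose instead that $\Delta>c_k/100$. Then $\Psi_k\ge-19\Delta$. The objective of each asset $(k,q)$ is also at least $-19\Delta$ if $\Delta\le\frac1{24}$, and it is at least $-8\ge-192\Delta$ otherwise. So neither $\Psi_k$ nor these objectives fall below $\Psi_0(\pi)$. Consequently, for every $F$,
$$\varphi(F)=\min\Big\{\Psi_0(\pi),\ \inf_k\Psi_k(\pi,s_k(F_1))\Big\}.\tag{23}$$

The right-hand side of (23) is Lipschitz in $\pi$ and in the sequence $(s_k)$ with the supremum norm. It does not depend on $(s_k)$ when $\pi_1<\frac14$. When $\pi_1\ge\frac14$, at least $N/8$ observations fall in $A_1$, except with probability at most $e^{-cN}$. Apply Lemma 6 to the first $\lfloor N/8\rfloor$ observations in $A_1$, and put $\hat s_k=0$ if there are fewer. Substituting these estimates and the relative frequencies $\hat\pi$ in (23) gives $R_N\le CN^{-\beta}$.

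Finally, let $\pi=(\frac13,\frac13,\frac13)$ and let $F_1$ be uniform. Then $s_k(F_1)\le c_k/4$ for all $k$, so $\varphi(F)=0$. Take $k=k(N)$. If the sample meets $A_1$, then Lemma 5 and (23) give
$$\varphi(F^N)\le\Psi_k(\hat\pi,c_k)\le-\frac{a_k}{36}+C\|\hat\pi-\pi\|.$$
Here $a_k\ge c\,(\log N/N)^{\beta/(1+\beta)}$, whereas $\mathsf E\|\hat\pi-\pi\|=O(N^{-1/2})$. The assertion follows from Markov's inequality. $\square$

In Theorem 3 a single asset is selected. If all long-only mixtures of the assets are allowed, Theorem 1 still applies, but we have not determined whether its exponent is attained for the criterion (3). Our results concern optimal values only, and make no claim about optimal solutions.
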